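\documentclass[journal,onecolumn,11pt]{IEEEtran}

\usepackage{cite,times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{numex}{Example}
\newtheorem{remarks}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lambdab}{\boldsymbol{\lambda}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Sample-Path Proof of 100\% Pull-Throughput\\
in Switches with I.I.D. Target Outflow Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}


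\maketitle

\begin{abstract}
The pull-throughput theorem of Dua and Bambos for input queued switches is given a short proof in this paper. The theorem states that the Maximum Sum of Lags policy, and its variants with periodic or randomized subset selection, keep the expected lag of every stream bounded under any admissible i.i.d. load.

The proof fixes a time-slot and measures earlier lags against the straight line that meets the target profile in that slot. This cancels the randomness in the dynamics. One application of the Cauchy--Schwarz inequality then bounds the lag by the fluctuation of the input over a single window. No conditional drift is computed, and no drift theorem, Markov chain theory or fluid limit is used. The only results quoted are Birkhoff's theorem and Hoeffding's inequality for independent variables.

The same argument covers the two single subset policies under admissible uniform i.i.d. loads. The optimality of myopic control for a $2\times2$ switch that never idles is also given a short proof, and is shown to fail when idling is allowed.
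\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multimedia stream is best served when its packets leave a switch close to prescribed times. Dua and Bambos \cite{db} model this requirement by attaching a {\it target outflow profile} to each stream of an input queued (IQ) switch. Streams that share a port cannot be served together, so some of them fall behind their targets. A scheduler achieves {\it 100\% pull-throughput} if the expected lags stay bounded whenever every port has load below one.

The main result of \cite{db} is that, under i.i.d. loading, this is achieved by the Maximum Sum of Lags (MSL) policy and by two variants of lower complexity, MSL-RS and MSL-pSEL($P$) \cite[Theorems 2, 5 and 6]{db}. The conclusion bounds the expected lag in {\it every} time-slot. It is therefore stronger than the bound on time averages that comes from summing a quadratic Lyapunov drift.

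In this paper we prove the bound for each time-slot directly. The idea comes from the single server queue, whose backlog at time $t$ is found by looking back to the last time it was empty. For a switch, we first replace the cumulative targets before time $t$ by a straight line, and then look back to the last time the lag behind that line was small.

\subsection{Related work}
\label{ssec:relwork}

After a change of variables, MSL is the maximum weight matching (MWM) policy of Tassiulas and Ephremides \cite{te} and McKeown et al. \cite{mckeown}. The comparison of the chosen matching with a convex combination of matchings is taken from those papers. Shah and Kopikare \cite{sk} showed that a bounded loss of weight, such as that caused by an outdated matching, does not affect stability. The first step of our proof is this known comparison. Lags were also used as MWM weights by Gourgy et al. \cite{gourgy}.

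The proofs in \cite{db} compute a quadratic drift for each policy in turn and arrive at a bound on time averages (see Remark \ref{rem:average}). The shortest route to the full statement that we can assemble from the literature has three further stages after the weight comparison. One bounds the conditional drift of the squared norm, converts it into a negative drift for the norm, and applies the theorem of Hajek \cite{hajek}, which is proved with an exponential Lyapunov function. This method is used for MWM by Eryilmaz and Srikant \cite{es}, and recently by Liang et al. \cite{liang}. Hajek's theorem can be replaced by that of Pemantle and Rosenthal \cite{pr}, who combine a last-exit decomposition with martingale inequalities.

Another line of work is deterministic. Dai and Prabhakar \cite{dp} and Ross and Bambos \cite{rb} prove rate stability, that is, sublinear growth of the backlogs, which does not bound their expectations. Closest to our approach is the work of Sharifnassab et al. \cite{stg}. They bound the distance between an exact max-weight trajectory and its fluid solution by a multiple of the largest fluctuation of the cumulative arrivals. Their result holds for all loads and for multi-hop networks, and rests on a sensitivity theorem for subgradient dynamical systems. We need only loads strictly inside the admissible region, and the slack makes an elementary argument possible.

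Two further ideas are borrowed. Looking back from a fixed time is classical for a single queue \cite{loynes}. Absorbing a partial sum of the noise into the state is a standard device in stochastic approximation \cite{ky}.

\subsection{Contributions}
\label{ssec:contribute}

Our main contribution is the proof of Theorem \ref{theorem:main}, which contains Theorems 2, 4, 5 and 6 of \cite{db}. It replaces the three stages described above by one deterministic estimate and a tail bound for sums of independent variables. Since we never condition on the past, the streams may depend on one another, and ties may be broken using future targets. We make no attempt to obtain good constants.

Three short complements follow. The same method proves Theorem 3 of \cite{db}, on the Largest Lag First policy under admissible uniform i.i.d. loads (Theorem \ref{theorem:llf}). For MSL and MSL-pSEL($P$), the deterministic estimate holds for arbitrary target profiles (Theorem \ref{theorem:path}). Finally, we prove Theorem 1 of \cite{db} in the non-idling case treated there (Theorem \ref{theorem:myopic}), and show that this restriction is needed.

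\subsection{Organization of the paper}
\label{ssec:outline}

Section \ref{sec:model} describes the switch and the policies. Section \ref{sec:admit} states the throughput results, and Section \ref{sec:myopic} treats the $2\times2$ switch. We conclude in Section \ref{sec:conclude}. All proofs are in the Appendix.

\subsection{Notations and conventions}
\label{ssec:notation}

Boldface symbols are vectors in $\mathbb{R}^{N^2}$, with one entry per input-output pair, and are also viewed as $N\times N$ matrices. We write $\zero$ and $\one$ for the constant vectors, $\ip{\cdot}{\cdot}$ for the inner product, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold entrywise. Superscripts on vectors denote time.

\section{Switching Model and Policies}
\label{sec:model}

\subsection{Switching model}
\label{ssec:definition}

We use the model of \cite{db}. An $N\times N$ switch has $N^2$ virtual output queues (VOQs), each holding an unlimited supply of packets. A {\bf configuration} is a permutation matrix, and ${\cal V}$ is the set of all configurations. The vector $\bx^t\in\{0,1\}^{N^2}$ marks the streams that should release a packet in slot $t\ge1$, and $\br^t$ marks those that actually do. The {\bf deviation} evolves as
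\[
\bd^0=\zero,\qquad \bd^t=\bd^{t-1}+\br^t-\bx^t ,
\]
and a negative deviation is a {\bf lag}. The cumulative target is $\bX^t\triangleq\bx^1+\dots+\bx^t$.

Fix an integer $\ell\ge0$, the largest permitted lead. In slot $t$, a policy chooses $\bv^t\in{\cal V}$ and serves the VOQs in $\bv^t$, except that it idles those with $d_i^{t-1}-x_i^t\ge\ell$. It is convenient to work with
\[
\bq^t\triangleq\ell\one-\bd^t,\qquad \by^t\triangleq\bq^{t-1}+\bx^t .
\]
These are integer vectors, and a VOQ in $\bv^t$ is served exactly when $y_i^t>0$. Hence $\bq^t$ stays non-negative, and an idled VOQ has $q_i^t=0$. Thus
\begin{equation}
\bq^t=\by^t-\br^t\ge\zero,\qquad \ip{\bq^t}{\br^t}=\ip{\bq^t}{\bv^t}.
\label{dynamics}
\end{equation}

\subsection{Admissible loads}
\label{ssec:loads}

The {\bf admissible region} $\Lambda$ consists of the vectors $\lambdab$ with positive entries whose row and column sums are all less than 1. A load is {\bf uniform} if $\lambdab=\lambda\one$.

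\begin{definition}
The switch has {\bf i.i.d. load} $\lambdab$ if, for each $i$, the variables $x_i^1,x_i^2,\ldots$ are independent Bernoulli variables with mean $\lambda_i$. Different streams need not be independent.
\end{definition}

Birkhoff's theorem \cite{birkhoff} states that a non-negative matrix whose row and column sums all equal 1 is a convex combination of permutation matrices. Let $\lambdab\in\Lambda$, and let $\zeta$ be its largest row or column sum. The entries of $\lambdab/\zeta$ can be raised until all row and column sums equal 1: while some row sum is below 1, so is some column sum, and we raise the common entry until one of the two reaches 1. Therefore $\lambdab$ has a decomposition
\begin{equation}
\lambdab\le\zeta\mub,\qquad 0<\zeta<1,\qquad
\mub=\sum_{\bv\in{\cal V}}\alpha_{\bv}\bv,
\label{bv}
\end{equation}
where $\alpha$ is a probability distribution on ${\cal V}$. We fix any such decomposition.\footnote{In \cite{db} it is written with $\lambdab=\zeta\mub$. That is a special case of (\ref{bv}), available when all row and column sums of $\lambdab$ agree.}

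\subsection{The policies}
\label{ssec:policies}

A {\bf subset} consists of the $N$ configurations obtained from one configuration by shifting its rows cyclically. The subsets partition ${\cal V}$. Each VOQ lies in exactly one configuration of each subset, so the average of the configurations in a subset is $\one/N$.

Call $\ip{\by^t}{\bv}$ the {\bf weight} of $\bv$ in slot $t$. Since $\ip{\one}{\bv}=N$, maximizing the weight is the same as minimizing $\ip{\bd^{t-1}-\bx^t}{\bv}$, which is the form used in \cite{db}. The policies choose $\bv^t$ as follows, with ties broken arbitrarily.
\begin{itemize}
\item {\bf MSL} maximizes the weight over ${\cal V}$.
\item {\bf MSL-pSEL($P$)} maximizes the weight over ${\cal V}$ in slots $1,P+1,2P+1,\ldots$. In the $P-1$ slots following such a slot $\tau$, it maximizes over the subset containing $\bv^\tau$. The case $P=1$ is MSL.
\item {\bf MSL-RS} maximizes the weight over a random subset ${\cal S}$, drawn with probability $\theta_{\cal S}\triangleq\sum_{\bv\in{\cal S}}\alpha_{\bv}$. The draws are independent from slot to slot, and independent of the targets.
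\item {\bf MSL-SS} maximizes the weight over one fixed subset.
\item {\bf LLF-SS} (Largest Lag First) finds a largest entry of $\by^t$ and uses the configuration of one fixed subset that contains the corresponding VOQ.
\end{itemize}

\section{Pull-Throughput}
\label{sec:admit}

\subsection{I.i.d. loading}

\begin{theorem}
Let $N,P\ge1$ and $\ell\ge0$. Under MSL, MSL-pSEL($P$) and MSL-RS, for any i.i.d. load $\lambdab\in\Lambda$,
\[
\sup_{t\ge0}\ \mathbb{E}\|\bd^t\|<\infty .
\]
In particular, $\liminf_{t\to\infty}\mathbb{E}[d_i^t]>-\infty$ for all $i$. The same holds under MSL-SS, with any subset, for any uniform i.i.d. load in $\Lambda$.
\label{theorem:main}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ssec:mainproof}.
\end{IEEEproof}

The idea is easiest to see for MSL. Fix $t$, and for $s\le t$ replace the target $\bX^s$ by $\bX^t-(t-s)\lambdab$. The lag behind this line equals the true lag at time $t$, and it is fed at the constant rate $\lambdab$. The scheduler acts on the true lag, so it sees the new one with an error equal to the gap between the line and the targets. Whenever the new lag is large compared with this gap, the error is harmless and the norm of the new lag falls by a fixed amount.

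\begin{remarks}
The proofs of Theorems 2, 4, 5 and 6 in \cite{db} bound the time averages of $\mathbb{E}[-d_i^t]$ and infer the statement about the limit inferior. That inference needs a further argument. For instance, the sequence equal to $j$ at $t=2^j$ and to zero elsewhere has bounded averages but is unbounded. Our proof does not pass through time averages.
\label{rem:average}
\end{remarks}

\begin{theorem}
Under LLF-SS, with any subset and any $\ell\ge0$, we have $\sup_{t}\mathbb{E}\|\bd^t\|<\infty$ for any uniform i.i.d. load in $\Lambda$.
\label{theorem:llf}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ssec:llfproof}.
\end{IEEEproof}

\subsection{General target profiles}

Dua and Bambos ask what happens under more general profile statistics. Independence enters our proof only in its last step, and the earlier steps give the following.

\begin{theorem}
Let $\lambdab\in\Lambda$. There are $K,\epsilon>0$, depending only on $N,P,\ell$ and $\lambdab$, such that under MSL and MSL-pSEL($P$), for every sequence of targets and every $t$,
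\[
\|\ell\one-\bd^t\|\le K+\max_{0\le k\le t}\left\{K\|\bX^t-\bX^{t-k}-k\lambdab\|-\epsilon k\right\}.
\]
Consequently, $\bd^t/t\to\zero$ if $\bX^t/t\to\lambdab$, and $\bd^t$ is bounded if $\bX^t-t\lambdab$ is bounded.
\label{theorem:path}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ssec:pathproof}.
\end{IEEEproof}

The last case includes periodic streams with arbitrary periods and offsets, provided that their load is admissible.

\section{Myopic Control of a $2\times2$ Switch}
\label{sec:myopic}

The remaining theorem of \cite{db} concerns a finite horizon problem in which VOQs are not idled individually. Here $N=2$, the initial deviation $\bd^0$ is any integer vector, and $\br^t$ is one of $\bv_1=(1,0,0,1)$, $\bv_2=(0,1,1,0)$ or $\zero$. The goal is to minimize $\sum_{t=1}^T\Phi(\bd^t)$, where $\Phi(\bd)=\sum_i\phi_i(d_i)$ and each $\phi_i$ is convex. The {\bf myopic} policy takes, in each slot $t$, an allowed action that minimizes $\Phi(\bd^t)$. Its optimality is asserted in \cite[Theorem 1]{db}, with a proof written for a switch that never idles.

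\begin{theorem}
If only $\bv_1$ and $\bv_2$ are allowed, the myopic policy minimizes $\Phi(\bd^t)$ over all policies, for all $t$ simultaneously. It is therefore optimal for every horizon.
\label{theorem:myopic}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{ssec:myopicproof}.
\end{IEEEproof}

\begin{numex}
The myopic policy need not be optimal when $\zero$ is allowed. Take $\phi_i(k)=k^2$, $\bd^0=\zero$, $T=3$, $\bx^1=\zero$ and $\bx^2=\bx^3=\one$. Up to symmetry, the myopic actions are $\zero,\bv_1,\bv_2$, with total cost $0+2+4=6$. The actions $\bv_1,\bv_2,\bv_1$ cost only $2+0+2=4$.
\end{numex}

\section{Conclusion}
\label{sec:conclude}

We proved that MSL and its two subset selection variants achieve 100\% pull-throughput under i.i.d. loading by straightening the targets and looking back from a fixed time-slot. The scheduler is analyzed on a single sample path, and probability is applied only to sums that do not involve the state of the switch. For MSL and MSL-pSEL($P$), other profile statistics can be studied by inserting their tail bounds into Theorem \ref{theorem:path}.

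\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Theorem \ref{theorem:main}}
\label{ssec:mainproof}

\begin{IEEEproof}
Take $\mub$ from (\ref{bv}), or $\mub=\one/N$ for MSL-SS. The entries of $\etab\triangleq\mub-\lambdab$ lie in $(0,1]$. Let $2\epsilon$ be the smallest of them. For the policies other than MSL-pSEL($P$), put $P=1$.

\subsubsection{Comparing weights}
For MSL-RS, let $\bw^t\triangleq\sum_{\bv\in{\cal S}}\alpha_{\bv}\bv/\theta_{\cal S}$, where ${\cal S}$ is the subset drawn in slot $t$. For the other policies, let $\bw^t\triangleq\mub$. In all cases $\mathbb{E}[\bw^t]=\mub$.

Under MSL-RS and MSL-SS, $\bw^t$ is an average of the configurations over which $\bv^t$ maximizes the weight, so $\ip{\by^t}{\bw^t-\bv^t}\le0$. Under MSL and MSL-pSEL($P$), let $\tau\le t$ be the latest slot with a maximization over all of ${\cal V}$. Then $\bv^\tau$ is still available in slot $t$, and $\ip{\by^\tau}{\mub-\bv^\tau}\le0$. Each entry of $\by$ changes by at most 1 per slot, so
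\[
\ip{\by^t}{\mub-\bv^t}\le\ip{\by^t}{\mub-\bv^\tau}\le\ip{\by^t-\by^\tau}{\mub-\bv^\tau}\le2N(P-1).
\]
By (\ref{dynamics}), every one of these policies therefore satisfies
\begin{equation}
\ip{\bq^t}{\bw^t-\br^t}=\ip{\by^t-\br^t}{\bw^t-\bv^t}\le2N(P-1)+N\le2NP.
\label{compare}
\end{equation}

\subsubsection{Looking back from slot $t$}
Fix $t$. For $0\le s\le t$, define
\[
\bz^s\triangleq\sum_{u=s+1}^{t}(\bx^u-\bw^u+\etab),\qquad \bp^s\triangleq\bq^s+\bz^s .
\]
Then $\bp^t=\bq^t$, and for $s\ge1$ the targets cancel from the increment:
\[
\bg^s\triangleq\bp^s-\bp^{s-1}=\bw^s-\br^s-\etab .
\]
Its entries lie in $[-2,1]$, so $\|\bg^s\|\le2N$. Also $\ip{\bq^s}{\etab}\ge2\epsilon\|\bq^s\|\ge2\epsilon\|\bp^s\|-\|\bz^s\|$, because $\bq^s\ge\zero$ and $2\epsilon\le1$. The Cauchy--Schwarz inequality and (\ref{compare}) now give
\begin{equation}
\begin{split}
\|\bp^s\|\left(\|\bp^s\|-\|\bp^{s-1}\|\right)\le\ip{\bp^s}{\bg^s}
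&=\ip{\bq^s}{\bw^s-\br^s}-\ip{\bq^s}{\etab}+\ip{\bz^s}{\bg^s}\\
&\le3NP\left(1+\|\bz^s\|\right)-2\epsilon\|\bp^s\| .
\end{split}
\label{key}
\end{equation}
Put $K\triangleq N\ell+3NP/\epsilon$, and call $s$ {\it low} if $\|\bp^s\|\le K(1+\|\bz^s\|)$. The index $0$ is low, since $\|\bq^0\|=N\ell$. If $s$ is not low, the right side of (\ref{key}) is at most $-\epsilon\|\bp^s\|$, and so $\|\bp^s\|\le\|\bp^{s-1}\|-\epsilon$. Summing these inequalities from the last low index $t-k$ onwards, we obtain
\begin{equation}
\|\bq^t\|\le K+\max_{0\le k\le t}\left\{K\|\bz^{t-k}\|-\epsilon k\right\}.
\label{window}
\end{equation}

\subsubsection{Taking expectations}
Each entry of $\bz^{t-k}$ is a sum of $k$ independent variables with mean zero, each confined to an interval of length 2. By Hoeffding's inequality \cite{hoeffding}, such a sum exceeds $a>0$ in absolute value with probability at most $2e^{-a^2/(2k)}$.

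The term $k=0$ of the maximum in (\ref{window}) is zero. A term with $k\ge1$ is at most $2KNk$, and is positive only if one of the $N^2$ entries of $\bz^{t-k}$ exceeds $\epsilon k/(KN)$ in absolute value. Bounding the maximum by the sum of the positive terms,
\[
\mathbb{E}\|\bq^t\|\le K+\sum_{k=1}^{\infty}2KNk\cdot2N^2\exp\left(-\frac{\epsilon^2k}{2K^2N^2}\right).
\]
The right side is finite and does not depend on $t$. Since $\bd^t=\ell\one-\bq^t$, the theorem follows.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{theorem:llf}}
\label{ssec:llfproof}

\begin{IEEEproof}
Write the load as $\lambda\one$, and put $\epsilon\triangleq1-N\lambda>0$ and $K\triangleq N(\ell+3)$. The configurations of the subset partition the VOQs into groups ${\cal I}_1,\ldots,{\cal I}_N$. In place of the norm, we use
\[
F(\bp)\triangleq\sum_{n=1}^N\max_{i\in{\cal I}_n}p_i .
\]
Fix $t$, and let $\bz^s\triangleq\sum_{u=s+1}^t(\bx^u-\lambda\one)$ and $\bp^s\triangleq\bq^s+\bz^s$. Then $\bp^s-\bp^{s-1}=\lambda\one-\br^s$. Call $s$ {\it low} if $F(\bp^s)\le K(1+\|\bz^s\|)$. The index $0$ is low. For $s\ge1$, let $j$ maximize $p_j^s$ within the group chosen in slot $s$. There are two cases.
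\begin{itemize}
\item {\it VOQ $j$ is served.} The maximum over its group then falls by at least $1-\lambda$, and each of the other $N-1$ maxima rises by at most $\lambda$. Hence $F(\bp^s)\le F(\bp^{s-1})-\epsilon$.
\item {\it VOQ $j$ is idled.} Then $q_j^s=0$, so $p_j^s\le\|\bz^s\|$. The chosen group contains an index $m$ at which $\by^s$ is largest. For every $i$,
\[
p_i^s\le y_m^s+\|\bz^s\|\le p_m^s+1+2\|\bz^s\|\le p_j^s+1+2\|\bz^s\|\le1+3\|\bz^s\| .
\]
Hence $s$ is low.
\end{itemize}
Summing from the last low index shows that $F(\bq^t)$ is at most the right side of (\ref{window}). Its expectation is bounded uniformly in $t$, exactly as in the last step of Appendix \ref{ssec:mainproof}. Finally, $0\le q_i^t\le F(\bq^t)$ for every $i$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{theorem:path}}
\label{ssec:pathproof}

\begin{IEEEproof}
The derivation of (\ref{window}) made no statistical assumption on the targets. For these policies $\bw^u=\mub$, so $\bz^{t-k}=\bX^t-\bX^{t-k}-k\lambdab$, and (\ref{window}) is the stated bound. It implies $\|\bq^t\|\le K+2K\max_{0\le s\le t}\|\bX^s-s\lambdab\|$, which gives both consequences.
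\end{IEEEproof}

\subsection{Proof of Theorem \ref{theorem:myopic}}
\label{ssec:myopicproof}

\begin{IEEEproof}
A policy that uses $\bv_1$ in $k$ of the first $t$ slots pays $f_t(k)\triangleq\Phi(\bd^0+k\bv_1+(t-k)\bv_2-\bX^t)$ in slot $t$. The functions $\delta_i(m)\triangleq\phi_i(m+1)-\phi_i(m)$ are non-decreasing, and
\[
\Delta_t(k)\triangleq f_t(k+1)-f_t(k)
=\sum_{i=1,4}\delta_i(d_i^0+k-X_i^t)-\sum_{i=2,3}\delta_i(d_i^0+t-k-1-X_i^t).
\]
Thus $f_t$ is convex. Since $X_i^{t+1}-X_i^t\in\{0,1\}$, a term by term comparison gives
\begin{equation}
\Delta_{t+1}(j)\le\Delta_t(j)\le\Delta_{t+1}(j+1)\qquad\text{for all } j.
\label{interlace}
\end{equation}
Suppose that $k$ minimizes $f_t$ on $\{0,\ldots,t\}$. Then $\Delta_t(j)\le0$ for $0\le j<k$, and $\Delta_t(j)\ge0$ for $k\le j<t$. By (\ref{interlace}), $\Delta_{t+1}(j)\le0$ for $0\le j<k$, and $\Delta_{t+1}(j)\ge0$ for $k<j\le t$. So $k$ or $k+1$ minimizes $f_{t+1}$ on $\{0,\ldots,t+1\}$. The myopic policy takes the better of these two values, and the result follows by induction from $t=0$.
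\end{IEEEproof}

\end{document}
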